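# Solving the matching conditions of the energy shaping method without quadratures

Claude

*Autonomous unpublished manuscript*

**Abstract.** For simple Hamiltonian systems with one degree of underactuation, Grillo, Salomone and Zuccalli solved the matching conditions by two nested quadratures. We ask whether quadratures are needed to obtain a positive-definite solution near an equilibrium.

For a linearly controllable system of this kind with at least two actuators, we show that derivatives of the data, arithmetic operations and two square roots suffice. Here we assume that the obstruction to geodesic invariance of the actuated distribution does not vanish to infinite order. With one actuator, suppose that this distribution is not geodesically invariant and that the Hessian of the potential is not positive in the unactuated direction. Then no smooth expression in finitely many derivatives of the potential, valid for all nearby potentials, gives a positive-definite solution. For analytic kinetic energy and actuation, this is the only case in which such a solution exists but no such expression does.

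Finally, for any degree of underactuation $r$ and at least $r+(r+1)(r+2)/6$ actuators, a generic smooth system has a local positive-definite solution that is algebraic in the coordinates and finitely many derivatives of the data.

## 1 Introduction

Consider a Hamiltonian $H=\mathfrak H+h\circ\pi$, of kinetic plus potential form, on the cotangent bundle $\pi:T^*Q\to Q$ of an $n$-manifold. Suppose that control forces act along a subbundle $W\subset T^*Q$ of rank $m\ge1$, and call $r=n-m\ge 1$ the degree of underactuation. To stabilize a critical point $q_0$ of $h$, Chang's version of energy shaping [6] looks for a function $\hat H=\hat{\mathfrak H}+\hat h\circ\pi$ of the same form such that
$$\{\hat H,H\}=0\quad\text{on }\hat W. \tag{1}$$
Here $\hat W$ is the orthogonal complement of $W$ with respect to $\hat{\mathfrak H}$. These are the *matching conditions*. A solution is *positive* if $\hat{\mathfrak H}$ is positive-definite and $\hat h$ has a nondegenerate minimum at $q_0$.

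For $r=1$, the existence of positive solutions was settled in Ref. [6]. In Ref. [10], Grillo, Salomone and Zuccalli fix $\hat W$ and obtain the kinetic and potential terms by one quadrature each. Other explicit designs for $r=1$ also rely on integrals or on structural assumptions [1, 2, 12], and the recent procedure of Ref. [18] needs first integrals and quadratures. The partial differential equations are avoided in Ref. [8] for a special class of systems, and in Ref. [16] by means of dynamic feedback. For $r=2$ and $n\ge4$, Ref. [15] gives sufficient conditions for existence through the formal theory of analytic equations.

We ask whether the quadratures of Ref. [10] belong to the problem or only to the method. It is well known that matching equations become algebraic when the energy is prescribed [9]. In the same way, (1) is algebraic in $\hat W$ once the other unknowns are fixed. However, the Jacobian of these algebraic equations drops rank at every critical point of $\hat h$. So this observation alone does not produce a positive solution.

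Write $F$ for the distribution of actuated velocities. Our goals are:

- to solve (1) by two square roots when $r=1$, $m\ge2$, the linearization is controllable, and the obstruction to geodesic invariance of $F$ vanishes at most to finite order (Theorem 1);
- to determine, for $r=1$ and analytic $\mathfrak H$ and $W$, exactly when a positive solution is given by a formula that does not integrate the potential (Theorem 2);
- to solve (1) algebraically for generic smooth systems with $m\ge r+(r+1)(r+2)/6$ (Theorem 3).

All results are local around $q_0$, and we do not estimate the size of the neighborhood.

In §2 we recast (1) and define formulas without quadratures. In §3 we introduce relaxed matching conditions and turn their solutions into true ones. Section 4 deals with $r=1$, Section 5 with arbitrary $r$, and Section 6 with the inverted multiple pendulum.

**Basic notation and definitions.** Objects are $C^\infty$ germs at $q_0$, and $\mathrm dh(q_0)=0$. We denote by $\rho$ the metric that defines $\mathfrak H$, by $\nabla$ its Levi-Civita connection, and by $W^\circ\subset TQ$ the annihilator of $W$. Thus $F=\rho^\sharp(W)$. Greek indices run from $1$ to $r$, and repeated indices are summed. The standard basis of $\mathbb R^r$ is $(e_\mu)$. For a bundle map $E:\mathbb R^r\to TQ$ we write $E_\mu=Ee_\mu$. Hessians are always taken at $q_0$.

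## 2 Recasting the matching conditions

### 2.1 A frame version

Fix a frame $X^1,\dots,X^r$ of $W^\circ$, and define the $\mathbb R^r$-valued objects
$$\theta^\mu=\rho(X^\mu,\cdot),\qquad f^\mu=X^\mu h,\qquad S^\mu=\tfrac12\mathcal L_{X^\mu}\rho .$$
Then $\ker\theta=F$ and $f(q_0)=0$. Along the motions of $H$, the momenta $p=\theta(\dot q)$ satisfy $\dot p=S(\dot q,\dot q)-f$.

By [10, Theorem 1], $\hat{\mathfrak H}$ is determined by $\hat W$ and by its restrictions to $\hat W$ and $W$, and the restriction to $W$ plays no role in (1). The restriction to $\hat W$ is $\frac12K(p,p)$ for a symmetric matrix function $K$. Also, $\rho^\sharp(\hat W)$ is the image of a unique $E:\mathbb R^r\to TQ$ with $\theta\circ E=\mathrm{id}$. (A similar unknown is used in Ref. [3].)

Differentiating $\frac12K(p,p)+\hat h$ along a motion with velocity $Ep$, we see that (1) splits into
$$\Phi(E,K)(p):=\tfrac12\,\mathrm dK(Ep)(p,p)+K\big(p,S(Ep,Ep)\big)=0, \tag{2}$$
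the *kinetic equation*, and
$$\Psi(E,K,\hat h)(p):=\mathrm d\hat h(Ep)-K(p,f)=0, \tag{3}$$
the *potential equation*. One recovers $\hat H$ rationally from $(E,K,\hat h)$ and any positive form on $W$. Positivity means $K(q_0)>0$, $\mathrm d\hat h(q_0)=0$ and $\operatorname{Hess}\hat h>0$.

If $\mathrm d\hat h(q_0)=0$ and $\Psi$ vanishes to second order at $q_0$, then at that point
$$\operatorname{Hess}\hat h\,(Y,Ep)=K\big(p,\mathrm df(Y)\big)\qquad\text{for all }Y. \tag{4}$$
For $\delta:\mathbb R^r\to F$ we have the exact expansion
$$\Phi(E+\delta,K)(p)=\Phi(E,K)(p)+R_{\delta p}(p)+K\big(p,S(\delta p,\delta p)\big), \tag{5}$$
where
$$R_Y(p):=\tfrac12(YK)(p,p)+2K\big(p,S(Ep,Y)\big).$$

**Remark 1.** Let $S_F$ be the restriction of $S$ to $F$. For a section $Y$ of $F$ we have $S(Y,Y)=-\theta(\nabla_YY)$. Hence $S_F\equiv0$ if and only if $F$ is geodesically invariant (see [5]).

If $r=1$, the linearization is controllable exactly when the hyperplane $F_{q_0}$ is not invariant under $\rho^\sharp\circ\operatorname{Hess}h$. This means that $\mathrm df\ne0$ on $F_{q_0}$.

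### 2.2 Formulas without quadratures

Fix a chart centered at $q_0$. The *data* are the components of $\rho$, $X^\mu$ and $h$. Regard the coordinates, the data and all their partial derivatives as independent variables. Their values at $q_0$ form the *base point*.

Let $\mathcal A$ be the ring of germs at the base point of Nash (that is, real-analytic and algebraic) functions of finitely many of these variables. Derivatives act on $\mathcal A$ as total derivatives, and "at $q_0$" means "at the base point". We shall use the Nash implicit function theorem [4, §2.9] in the following form:

> If a polynomial system with coefficients in $\mathcal A$ has at $q_0$ a real solution with surjective Jacobian, then this solution extends to a solution in $\mathcal A$.

An **algebraic formula** is a triple $(E,K,\hat h)$ with components in $\mathcal A$ that satisfies $\theta\circ E=\mathrm{id}$, (2) and (3) identically. The real constants in it may be chosen according to the base point.

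For the impossibility result we allow much more. Keep $\rho$ and $W$ fixed. A **local formula** is a triple that satisfies the same equations identically and whose components are arbitrary $C^\infty$ functions on a neighborhood of $j^kh(q_0)$ in the space of $k$-jets of functions on $Q$, for some $k$. It may contain special functions, implicit functions, and anything that depends on $\rho$ and $W$ alone. The only restriction is that the potential enters through finitely many derivatives at the current point.

Every algebraic formula gives a local formula. Substituting the given data in a formula produces a smooth solution of (1). We call the formula *positive* if this solution is positive.

## 3 Solving the matching conditions after solving relaxed ones

### 3.1 The relaxed equations

We shall allow the kinetic equation to fail by a quadratic term, much as one does with short maps in the theory of isometric immersions [11].

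Consider the following objects, with components in $\mathcal A$: two maps $Z,v:\mathbb R^r\to TQ$, a symmetric matrix $K_0$, a function $h_0$, and functions $s=(s^1,\dots,s^r)$ that vanish at $q_0$. Assume that
$$\theta\circ Z=\mathrm{id},\qquad \theta\circ v=0,\qquad \mathrm ds\circ Z=0 .$$
Put $\bar E=Z+v$, and define symmetric matrices $K'_\mu$ by
$$K'_\mu(p,p)=-4K_0\big(p,S(\bar Ep,v_\mu)\big).$$
Define also
$$A_{\mu\nu}=K_0(e_\nu,\bar E_\mu f)+(Z_\mu K_0+K'_\mu)(e_\nu,f),$$
$$\Omega_{\mu\nu}=A_{\mu\nu}-A_{\nu\mu}+K_0\big(f,\mathrm d\theta(\bar E_\mu,\bar E_\nu)\big).$$
We say that these objects form a *relaxed solution* if
$$\Phi(Z,K_0)(p)=K_0\big(p,S(vp,vp)\big),\qquad \Psi(Z,K_0,h_0)=0,\qquad \Omega=0. \tag{6}$$
No derivative of $v$ occurs in (6), and the last equation is automatic when $r=1$.

A relaxed solution is *regular* if the following conditions hold at $q_0$.

- **(R1)** The matrix $\mathrm ds\circ v$ is invertible, and the matrices $K_0$ and $K_0(e_\nu,v_\mu f)$ are positive-definite.
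- **(R2)** $\mathrm dh_0=0$ and $\operatorname{Hess}h_0>0$.
- **(R3)** Let $F'=F\cap\ker\mathrm ds$, and compute $R$ with $(\bar E,K_0)$. Then $u\mapsto R_{up}(p)$ maps $\operatorname{Hom}(\mathbb R^r,F')$ onto the cubic forms in $p$.

### 3.2 Removing the defect

**Lemma 1.** *Let $\phi_1,\dots,\phi_r$ be forms of degree $d\ge2$ in $p$. The symmetric matrix*
$$N[\phi]_{\mu\nu}=\frac1d\Big(\partial_\mu\phi_\nu+\partial_\nu\phi_\mu-\frac{1}{d-1}\,p^\tau\partial_\mu\partial_\nu\phi_\tau\Big),\qquad \partial_\mu=\frac{\partial}{\partial p^\mu},$$
*satisfies $N[\phi]_{\mu\nu}\,p^\nu=\phi_\mu$.*

*Proof.* By Euler's identity, contracting the bracket with $p^\nu$ gives $p^\nu\partial_\mu\phi_\nu+d\,\phi_\mu-p^\tau\partial_\mu\phi_\tau=d\,\phi_\mu$. ∎

**Proposition 1.** *A regular relaxed solution gives rise to a positive algebraic formula. If $r=1$, the passage from one to the other uses only derivatives, arithmetic operations and one square root.*

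*Proof.* Let $I\subset\mathcal A$ be the ideal generated by the $s^\mu$, and write $\equiv$ for congruence modulo $I$. Vector fields in $\ker\mathrm ds$ preserve $I$. The components of $t=(\mathrm ds\circ v)^{-1}s$ also generate $I$, and
$$Z_\nu t^\mu\equiv0,\qquad v_\nu t^\mu\equiv\delta^\mu_\nu .$$
We use the splitting $TQ=\operatorname{im}Z\oplus\operatorname{im}v\oplus F'$.

*Step 1: solving modulo $I$.* Let $B_{\mu\nu}$ be the $F'$-component of $[\bar E_\mu,\bar E_\nu]$. Define
$$K_1=K_0+t^\mu(K'_\mu-v_\mu K_0),\qquad h_1=h_0-t^\mu\,v_\mu h_0,\qquad E^0_\nu=\bar E_\nu-\tfrac12t^\mu B_{\mu\nu}.$$
Then $v_\mu K_1\equiv K'_\mu$. So, for the triple $(E^0,K_1,h_1)$,
$$R_{v_\mu}\equiv0,\qquad v_\mu h_1\equiv0. \tag{7}$$
Apply (5) at $\bar E$ with $\delta=-v$. By (6) and (7),
$$\Phi(E^0,K_1)\equiv\Phi(\bar E,K_1)\equiv\Phi(Z,K_0)-K_0\big(p,S(vp,vp)\big)=0 .$$
Likewise, the 1-form $\zeta=\mathrm dh_1-K_1(f,\theta)$ satisfies $\zeta(Z_\nu)\equiv\zeta(v_\nu)\equiv0$. We can therefore write
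$$\Phi(E^0,K_1)=t^\mu\phi_\mu,\qquad \Psi(E^0,K_1,h_1)(e_\nu)=\zeta(E^0_\nu)=t^\mu T_{\mu\nu},$$
where the $\phi_\mu$ are cubic forms.

*Step 2: solving modulo $I^2$.* We first show that $T$ is symmetric modulo $I$. Since $T_{\mu\nu}\equiv E^0_\mu\big(\zeta(E^0_\nu)\big)$,
$$T_{\mu\nu}-T_{\nu\mu}\equiv\mathrm d\zeta(E^0_\mu,E^0_\nu)+\zeta\big([E^0_\mu,E^0_\nu]\big).$$
The first term is congruent to $-\Omega_{\mu\nu}=0$, because $E^0_\mu K_1\equiv Z_\mu K_0+K'_\mu$. The second belongs to $I$, because
$$[E^0_\mu,E^0_\nu]\equiv[\bar E_\mu,\bar E_\nu]-B_{\mu\nu}\in\operatorname{im}Z\oplus\operatorname{im}v .$$
Now define
$$K(p,p)=K_1(p,p)-t^\mu t^\nu N[\phi]_{\mu\nu}(p),\qquad \hat h=h_1-\tfrac12t^\mu t^\nu T_{\mu\nu}.$$
Modulo $I^2$, these corrections change $\Phi$ by $-t^\mu N[\phi]_{\mu\nu}p^\nu=-t^\mu\phi_\mu$, and they change $\Psi(e_\nu)$ by $-t^\mu T_{\mu\nu}$. They also preserve (7). Hence, for the triple $(E^0,K,\hat h)$,
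$$\Phi=t^\mu t^\nu\Phi_{\mu\nu},\qquad \Psi=t^\mu t^\nu\Psi_{\mu\nu},\qquad R_{v_\tau}=t^\nu R'_{\tau\nu},\qquad v_\tau\hat h=t^\nu\,\mathbb M_{\tau\nu}, \tag{8}$$
with coefficients in $\mathcal A$.

*Step 3: positivity.* We have $K(q_0)=K_0(q_0)>0$. The difference $\hat h-h_0$ is a sum of products of two factors that vanish at $q_0$, so $\mathrm d\hat h(q_0)=0$.

On $\{s=0\}$ we have $\hat h=h_0$, so $\operatorname{Hess}\hat h$ is positive-definite on $\ker\mathrm ds$. By the last equation in (8), $\operatorname{im}v$ is orthogonal to $\ker\mathrm ds$ for this Hessian. Using (4), we get at $q_0$
$$\mathbb M_{\mu\nu}=\operatorname{Hess}\hat h\,(v_\mu,v_\nu)=\operatorname{Hess}\hat h\,(v_\mu,E^0_\nu)=K_0(e_\nu,v_\mu f).$$
By (R1), $\operatorname{Hess}\hat h>0$ and $\mathbb M$ is invertible.

*Step 4: solving exactly.* We keep $K$ and $\hat h$, and correct $E^0$ by the device that underlies Tougeron's implicit function theorem [17]. Put
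$$E=E^0+t^\mu\delta_\mu,\qquad \delta_\mu=v\circ w_\mu+t^\nu u_{\mu\nu}.$$
The unknowns are $r\times r$ matrices $w_\mu$ and maps $u_{\mu\nu}:\mathbb R^r\to F'$.

By (5) and (8), $\Psi(E,K,\hat h)$ and $\Phi(E,K)$ are obtained by contracting $t^\mu t^\nu$ with the left-hand sides of
$$\Psi_{\mu\nu}(p)+\mathbb M_{\tau\nu}(w_\mu p)^\tau+\mathrm d\hat h(u_{\mu\nu}p)=0, \tag{9}$$
$$\Phi_{\mu\nu}(p)+(w_\mu p)^\tau R'_{\tau\nu}(p)+K\big(p,S(\delta_\mu p,\delta_\nu p)\big)+R_{u_{\mu\nu}p}(p)=0. \tag{10}$$
So it is enough to solve (9) and (10) for all ordered pairs $(\mu,\nu)$.

At $q_0$ we have $\mathrm d\hat h=0$ and $t=0$. There, (9) is an invertible linear system for the $w_\mu$ alone, and the $u_{\mu\nu}$ occur in (10) only through its last term. That term can be any cubic form by (R3), since $YK\equiv YK_0$ for $Y$ in $F'$. Thus the system has a solution at $q_0$ with surjective Jacobian, and hence a solution in $\mathcal A$.

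If $r=1$, restrict $u_{11}$ to the multiples $uY'$ of a section $Y'$ of $F'$ with $R_{Y'}(q_0)\neq0$. Equation (9) gives $w$ as an affine function of $u$. Equation (10) becomes $c_2u^2+c_1u+c_0=0$, with $c_2(q_0)=0\ne c_1(q_0)$. Its regular root is
$$u=\frac{-2c_0}{c_1\big(1+\sqrt{1-4c_0c_2/c_1^2}\,\big)}. \tag{11}$$
∎

## 4 Solving the equations for one degree of underactuation

In this section $r=1$. We drop the Greek indices and set $p=1$.

### 4.1 Two or more actuators

Assume that $m\ge2$, that $\mathrm df\neq0$ on $F_{q_0}$, and that $S_F$ vanishes at $q_0$ to a finite order $d\ge0$. The leading Taylor term of $S_F$ is a nonzero polynomial in $(e,Y_0)\in T_{q_0}Q\times F_{q_0}$, of degree $d$ in $e$ and quadratic in $Y_0$.

The covectors $\theta$ and $\mathrm df$ are independent, so the inequalities
$$\theta(e)>0,\qquad \mathrm df(e)>0,\qquad \mathrm df(Y_0)>0$$
define a nonempty open set. Choose $(e,Y_0)$ in this set so that the leading term does not vanish on it.

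Take linear coordinates $(x,y_1,\dots,y_m)$ with $\partial_x=e$ and $\partial_{y_1}=Y_0$. Let $(Z,Y_1,\dots,Y_m)$ be the frame dual to $(\theta,\mathrm dy_1,\dots,\mathrm dy_m)$. Along the orbit of $Z$ through $q_0$, the function $\sigma=S(Y_1,Y_1)$ vanishes to order exactly $d$, and $f$ vanishes to order exactly one.

We look for a relaxed solution with
$$s=y_1,\qquad v=\sqrt{b/K_0}\;Y_1 . \tag{12}$$
For $U=(K_0,h_0)$, put
$$DU=(ZK_0+GK_0,\ Zh_0-fK_0),\qquad G=2S(Z,Z),\qquad V=(2\sigma,0).$$
Then (6) is the linear equation
$$DU=b\,V. \tag{13}$$

We cannot divide by $\sigma$ when $d>0$. Instead we use Gromov's algebraic inversion of underdetermined linear operators [11, §2.3.8], in the form that is familiar for time-varying linear control systems [7, Chapter 1].

**Lemma 2.** *Every $\varepsilon\in\mathcal A^2$ can be written as $DU'+b'V$. Here $U'$ and $b'$ are obtained from $\varepsilon$ by linear differential operators of order at most $d+2$, whose coefficients are rational elements of $\mathcal A$.*

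*Proof.* Write $D^jV=(\alpha_j,\beta_j)$. Then
$$\alpha_j=(Z+G)^j(2\sigma),\qquad \beta_j=-\sum_{i<j}Z^{j-1-i}(f\alpha_i).$$
Let $\tau$ be the time along the orbit of $Z$ through $q_0$. Write $2\sigma=c\,\tau^d/d!+\cdots$ and $f=c'\tau+\cdots$, with $cc'\neq0$. For $i\le d$ we have $\alpha_i=c\,\tau^{d-i}/(d-i)!+\cdots$. So, at $q_0$,
$$\alpha_d=c,\qquad \beta_d=0,\qquad \beta_{d+2}=-cc'\sum_{i=0}^d(d+1-i)\ne0 .$$
By Cramer's rule, $\varepsilon=g_1\,D^dV+g_2\,D^{d+2}V$ with $g_1,g_2\in\mathcal A$.

Since $D(gU)=(Zg)U+g\,DU$, we have the telescoping identity
$$g\,D^jV=D\Big(\sum_{i<j}(-1)^i(Z^ig)\,D^{j-1-i}V\Big)+(-1)^j(Z^jg)\,V .$$
Applying it to both terms of $\varepsilon$ proves the lemma. ∎

For constants $\gamma$ and $\varpi$, consider, for the given data, the Cauchy problem
$$DU=V,\qquad U|_{x=0}=\big(1+\gamma y_2,\ \tfrac\varpi2|y|^2\big). \tag{14}$$
Let $U^*$ be the Taylor polynomial of degree $d+5$ of its solution at $q_0$. Its coefficients are found by differentiating (14), with no integration.

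Apply Lemma 2 to $\varepsilon=V-DU^*$, and put
$$U=U^*+U',\qquad b=1-b'. \tag{15}$$
Then (13) holds identically in $\mathcal A$. On the given data, $\varepsilon=O(|q|^{d+5})$, so $U'$ and $b'$ are $O(|q|^3)$. In particular, $U$ has the same 2-jet at $q_0$ as the solution of (14).

It remains to check regularity.

- At $q_0$ we have $K_0=b=1$ and $v=Y_0$. This gives (R1).
- We have $\mathrm dh_0(q_0)=0$ and $\operatorname{Hess}h_0(Z,\cdot)=\mathrm df$, with $\mathrm df(Z)>0$. On $\{x=0\}$ the Hessian is $\varpi$ times the identity. Hence (R2) holds for large $\varpi$, as in [10, Proposition 2].
- The number $R_{Y_2}(q_0)$ is $\gamma/2$ plus a term independent of $\gamma$. So (R3) holds for all but one value of $\gamma$.

Proposition 1 now gives the following result.

**Theorem 1.** *Consider a smooth system with $r=1$ and $m\ge2$ whose linearization at $q_0$ is controllable. Suppose that $S_F$ does not vanish to infinite order at $q_0$. Then there is a positive algebraic formula. It is built from constants, the coordinates, the data and finitely many of their derivatives, by arithmetic operations and two square roots.*

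Explicitly, the procedure is:

1. choose the coordinates $(x,y)$ and the frame $(Z,Y_a)$ as above;
2. compute $K_0$, $h_0$ and $b$ from (15);
3. put $a=\sqrt{b/K_0}$, $v=aY_1$, $t=y_1/a$ and $\bar E=Z+v$;
4. put $K_1=K_0-t\big(4K_0S(\bar E,v)+vK_0\big)$ and $h_1=h_0-t\,vh_0$;
5. put $K=K_1-t\,\Phi(\bar E,K_1)$ and $\hat h=h_1-\frac t2\,\Psi(\bar E,K_1,h_1)$;
6. put $E=\bar E+tw\,v+t^2u\,Y_2$, with $w$ and $u$ given by (9) and (11).

### 4.2 The geodesically invariant case

**Proposition 2.** *Let $r=1$ and $m\geq 1$. Suppose that $S_F\equiv0$ near $q_0$ and that the linearization is controllable. Then there is a positive local formula.*

*Proof.* There is a 1-form $\beta$ such that $S(u,u)=\theta(u)\beta(u)$. Choose a section $Y$ of $F$ with $\mathrm df(Y)\neq0$ at $q_0$. Take coordinates $(x,y,z)$ centered at $q_0$, with $z\in\mathbb R^{n-2}$, such that $Y=\partial_y$ and $\vartheta:=\theta(\partial_x)\ne0$. Put
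$$\chi=\exp\Big(cx-2\int_0^y\beta(Y)\,\mathrm dy\Big),\qquad b=\partial_x\log\chi+2\beta(\partial_x),$$
where the constant $c$ is chosen so that $b(q_0)=1$. These objects stay fixed when the potential varies.

Write $K=\chi k$, $E=(\partial_x+\lambda\partial_y)/\vartheta$ and $g=\chi\vartheta f$. Equations (2) and (3) become
$$k_x+\lambda k_y+bk=0,\qquad \hat h_x+\lambda\hat h_y=kg .$$
Take $\hat h=\frac12\big(x^2+(k-1)^2+|z|^2\big)$. Given the first equation, the second reduces to $x-bk(k-1)=kg$. So both hold if
$$k=\frac{b-g+\sqrt{(b-g)^2+4bx}}{2b},\qquad \lambda=-\frac{k_x+bk}{k_y}.$$
At $q_0$ we have $k=1$ and $\mathrm dk=\mathrm dx-\mathrm dg$, so $k_y=-\vartheta\,\mathrm df(Y)\neq0$. Hence $\lambda$ is well defined. Moreover $(x,k-1,z)$ is a chart centered at $q_0$, which proves positivity. ∎

### 4.3 One actuator

The next argument compares highest derivatives. The idea is Hilbert's, who used it to show that $z'=(y'')^2$ has no integral-free general solution [13].

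**Proposition 3.** *Let $n=2$ and $m=1$. Suppose that $\operatorname{Hess}h(X,X)\le0$ and that $S_F$ does not vanish identically on any neighborhood of $q_0$. Then there is no positive local formula.*

*Proof.* Suppose that there is one. Rescaling $X$ multiplies $E$ and $K$ by functions of $q$, so we may assume $\theta(X)=1$. Let $Y$ span $F$, and write
$$\sigma=S(Y,Y),\qquad E=X+\lambda Y,\qquad K=e^{2\kappa}.$$
The equations read
$$E\kappa+S(E,E)=0,\qquad E\hat h=K\,Xh. \tag{16}$$

By (4), $\mathrm df(E)>0$ at $q_0$, whereas $\mathrm df(X)=\operatorname{Hess}h(X,X)\le0$. Thus $\lambda(q_0)\ne0$. For the given potential, $Y\hat h$ has nonzero differential at $q_0$, so its zeros near $q_0$ form a curve. Consequently there is a nonempty open set $O$ of jets, of sufficiently high order, on which $\lambda$, $\sigma$ and $Y\hat h$ never vanish.

For a function $u$ on $O$, consider its linearization with respect to the potential,
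$$\ell_u=\sum_\alpha\frac{\partial u}{\partial h_\alpha}\,\partial^\alpha ,$$
where $h_\alpha$ are the jet variables. We shrink $O$ whenever necessary, so that it is a coordinate box and each operator below has the same order at all of its points. The zero operator has order $-\infty$. Since $E$ and $X$ are independent, every such operator $\omega$ satisfies
$$\operatorname{ord}(E\circ\omega-KX)=\max\{1,\ \operatorname{ord}\omega+1\}. \tag{17}$$

Put $L=Y\kappa+2S(X,Y)+2\sigma\lambda$. Linearizing (16) gives
$$E\circ\ell_\kappa+L\,\ell_\lambda=0,\qquad E\circ\ell_{\hat h}+(Y\hat h)\,\ell_\lambda=2Kf\,\ell_\kappa+KX. \tag{18}$$

Suppose first that $L$ vanishes identically on $O$. The first equation in (18) gives $\ell_\kappa=0$. Linearizing $L=0$ then gives $2\sigma\ell_\lambda=0$. The second equation in (18) becomes $E\circ\ell_{\hat h}=KX$, which contradicts (17).

So we may assume that $L$ never vanishes. Put $c=Y\hat h/L$, which never vanishes either, and $\omega=\ell_{\hat h}-c\,\ell_\kappa$. From (18),
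$$E\circ\omega-KX=(2Kf-Ec)\,\ell_\kappa .$$
By (17), the order $k$ of $\ell_\kappa$ satisfies $k\ge1$ and $k>\operatorname{ord}\omega$. Therefore
$$\frac{\partial\hat h}{\partial h_\alpha}=c\,\frac{\partial\kappa}{\partial h_\alpha}\qquad\text{for }|\alpha|\ge k. \tag{19}$$

It follows that $\kappa$ and $\hat h$ depend only on the $k$-jet. So does $c$, which by (19) is a quotient of their partial derivatives. Again by (19), the derivatives of order $k+1$ cancel in $Y\hat h-c\,Y\kappa$. But
$$Y\hat h-c\,Y\kappa=2c\,\big(S(X,Y)+\sigma\lambda\big),$$
so $\lambda$ depends only on the $k$-jet. This is impossible, because $L\,\ell_\lambda=-E\circ\ell_\kappa$ has order $k+1$. ∎

The three cases combine into a classification.

**Theorem 2.** *Let $r=1$, let $\rho$ and $W$ be analytic, and let $h$ be smooth. Suppose that the matching conditions have a positive solution near $q_0$. Then a positive local formula fails to exist if and only if*
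$$n=2,\qquad F\text{ is not geodesically invariant near }q_0,\qquad \operatorname{Hess}h(X,X)\le0 .$$

*Proof.* Proposition 3 gives one implication. For the other, normalize $\theta(X)=1$, so that $S(X,X)=0$.

If $\operatorname{Hess}h(X,X)>0$, take independent first integrals $y_1,\dots,y_m$ of $X$ that vanish at $q_0$. Then $E=X$, $K=1$, $\hat h=h+\frac\varpi2|y|^2$ is a positive local formula for large $\varpi$.

Otherwise, apply (4) to a positive solution. It gives $\mathrm df(E)>0\ge\mathrm df(X)$ at $q_0$. Since $E-X\in F$, the linearization is controllable. If $S_F\equiv0$, Proposition 2 applies. If not, $S_F$ has finite order by analyticity, and Theorem 1 applies whenever $n\ge3$. ∎

**Remark 2.** Proposition 3 concerns formulas valid for all potentials near the given one. For a particular potential, the integrals of Ref. [10] may still be elementary. Proposition 2 uses a preliminary integration that involves only $\rho$ and $W$, and we do not decide whether it can be avoided.

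## 5 Solving the equations for any degree of underactuation

Let $r$ be arbitrary, and assume that
$$m\ \ge\ r+\frac{(r+1)(r+2)}6 . \tag{20}$$
This reads $m\ge2,4,7,9$ for $r=1,2,3,4$.

We need the following theorem of Hochster and Laksov [14]: the products of $k$ generic quadratic forms in $r$ variables with all linear forms span a space of dimension $\min\{kr,\binom{r+2}3\}$. Real tuples are Zariski dense. So, under (20), there are $m-r$ real quadratic forms that generate all cubic forms.

### 5.1 A genericity condition

Consider the following condition at $q_0$.

**(G)** There is $v^0\in\operatorname{Hom}(\mathbb R^r,F)$, with $\mathrm df\circ v^0=\mathrm{id}$, such that every cubic form equals $\langle p,S(v^0p,wp)\rangle$ for some $w\in\operatorname{Hom}(\mathbb R^r,F)$ with $\mathrm df\circ w$ symmetric.

**Lemma 3.** *Fix $W$ and the frame $X^\mu$, and assume (20). Then (G) holds for an open dense set of pairs $(j^1\rho(q_0),\operatorname{Hess}h)$.*

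*Proof.* Openness follows from the stability of surjective linear maps.

For density, note that $\mathrm df^\mu(Y)=\operatorname{Hess}h(X^\mu,Y)$ and that the $X^\mu$ span a complement of $F$. So a small change of the Hessian makes $\mathrm df|_F$ surjective. Fix a right inverse $v^0$ and a basis $Y_1,\dots,Y_{m-r}$ of $F\cap\ker\mathrm df$.

Changing the first derivatives of $\rho$ along the $X^\mu$ changes $S(q_0)$ arbitrarily, without affecting $F_{q_0}$ or $\mathrm df$. The $Y_a$ are independent modulo $\operatorname{im}v^0$, so the quadratic forms $\langle p,S(v^0p,Y_a)\rangle$ can be prescribed freely. They generate all cubic forms for some value of $S(q_0)$, and hence for a nonempty Zariski open set of values. For these values, (G) holds with $\mathrm df\circ w=0$. ∎

### 5.2 Building the relaxed solution

Assume (20) and (G). The $2r$ forms $\theta^\mu,\mathrm df^\mu$ are independent at $q_0$. So there is a map $\tilde Z$, with components in $\mathcal A$, such that $\theta\circ\tilde Z=\mathrm df\circ\tilde Z=\mathrm{id}$.

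Choose linear functions $z_1,\dots,z_m$ such that $(\mathrm df,\mathrm dz)$ is a basis at $q_0$, and put
$$y_a=z_a-f^\nu\,\tilde Z_\nu z_a .$$
Then $\tilde Z_\mu y_a=-f^\nu\tilde Z_\mu\tilde Z_\nu z_a$. At $q_0$, the forms $(\mathrm df,\mathrm dy)$ are a basis and $\ker\mathrm dy=\operatorname{im}\tilde Z$. Hence $(\theta,\mathrm dy)$ is a coframe.

Let $(Z_\nu,Y_a)$ be its dual frame. Since $Z_\nu=\tilde Z_\nu-(\tilde Z_\nu y_a)Y_a$, we have
$$Z_\nu f^\mu=\delta^\mu_\nu+c^\mu_{\nu\tau}f^\tau,\qquad c^\mu_{\nu\tau}\in\mathcal A .$$

*The potential equation.* Let $C$ be a constant cubic form and let $\Lambda^a$ be constant symmetric matrices, all to be chosen below. Put $\Lambda=\mathrm{id}+y_a\Lambda^a$ and
$$h_0=\tfrac12\langle f,\Lambda f\rangle+C(f)+\tfrac12|y|^2 .$$
This function satisfies (R2). Moreover $Z_\nu h_0=(\Lambda f)_\nu+\phi_\nu(f)$, where $\phi_\nu$ is the quadratic form
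$$\phi_\nu(p)=(\Lambda p)_\mu\,c^\mu_{\nu\tau}\,p^\tau+\partial_\mu C(p)\,Z_\nu f^\mu .$$
By Lemma 1, the symmetric matrix $K_0=\Lambda+N[\phi](f)$ satisfies $\Psi(Z,K_0,h_0)=0$. At $q_0$,
$$K_0=\mathrm{id},\qquad \mathrm dK_0=\Lambda^a\,\mathrm dy_a+N[\phi](\mathrm df), \tag{21}$$
and $\phi$ does not depend on the $\Lambda^a$ there.

*The remaining equations.* By (21), at $q_0$,
$$\Phi(Z,K_0)(p)=\tfrac12\langle p,\phi(p)\rangle+\langle p,S(Zp,Zp)\rangle .$$
This is $\frac32C(p)$ plus a cubic form independent of $C$ and of the $\Lambda^a$. Choose $C$ so that it equals $\langle p,S(v^0p,v^0p)\rangle$.

The first and third equations in (6) form a polynomial system for $v\in\operatorname{Hom}(\mathbb R^r,F)$. At $q_0$ we have $\Omega_{\mu\nu}=\mathrm df^\nu(v_\mu)-\mathrm df^\mu(v_\nu)$, so $v^0$ solves the system there. Up to nonzero factors, its Jacobian is
$$w\longmapsto\Big(\langle p,S(v^0p,wp)\rangle,\ \ \mathrm df\circ w-(\mathrm df\circ w)^t\Big).$$
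The second component maps onto the skew-symmetric matrices. By (G), the first maps the kernel of the second onto the cubic forms. So there is a solution $v$ in $\mathcal A$ with $v(q_0)=v^0$.

*Regularity.* The map $\mathrm dy\circ v^0$ is injective. Take as $s$ a set of $r$ of the functions $y_a$ such that $\mathrm ds\circ v^0$ is invertible. Then (R1) holds, and $F'$ is spanned by the remaining $m-r$ fields $Y_a$.

By (21), $R_{Y_a}(p)$ equals at $q_0$ the form $\frac12\Lambda^a(p,p)$ plus a form independent of all the $\Lambda^b$. Choose the $\Lambda^a$ so that these $m-r$ quadratic forms generate all cubic forms. This gives (R3).

Proposition 1 and Lemma 3 now yield our last theorem.

**Theorem 3.** *Assume (20). Every smooth system that satisfies (G) has a positive algebraic formula. For each $W$, this includes all systems whose pair $(j^1\rho(q_0),\operatorname{Hess}h)$ lies in a certain open dense set.*

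**Remark 3.** In Theorems 1 and 3, if the data are Nash functions of the coordinates, then so is the solution.

**Remark 4.** For $r=1$, Proposition 3 shows that (20) cannot be lowered. We do not claim this for $r\ge2$. Note, however, that (2) and (3) are $\binom{r+2}3+r$ equations for $rm+\binom{r+1}2+1$ functions. They have more equations than unknowns when $m<(r^2-1)/6$, and (20) agrees with this count to leading order.

## 6 The planar inverted multiple pendulum

Consider a chain of $n\ge2$ massless rods of lengths $L_i$, with point masses $\mathsf m_i>0$ at their upper ends. Let $q^i$ be the angle between rod $i$ and the upward vertical, and put $M_i=\mathsf m_i+\dots+\mathsf m_n$. If $g$ is the acceleration of gravity,
$$\rho=\sum_{i,k}L_iL_kM_{\max(i,k)}\cos(q^i-q^k)\,\mathrm dq^i\mathrm dq^k,\qquad h=g\sum_iM_iL_i\cos q^i .$$
Take $q_0=0$, and suppose that every joint is actuated except the one at the foot of rod $j$. Then $X=\sum_{k\ge j}\partial/\partial q^k$, and
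$$f=-g\sum_{k\ge j}M_kL_k\sin q^k,\qquad S(u,u)=-\sum_{i<j\le k}L_iL_kM_k\sin(q^k-q^i)\,u^iu^k .$$
We have $\operatorname{Hess}h(X,X)<0$, and all the coefficients of $\theta$ are positive at $q_0$.

Suppose that $j\ge2$. Along the line $q=\tau X$,
$$S(u,u)=-\sin\tau\,\Big(\sum_{i<j}L_iu^i\Big)\Big(\sum_{k\ge j}M_kL_ku^k\Big).$$
Each of the two linear factors has a zero coefficient, and so does $\mathrm df$. Hence none of these three nonzero covectors is proportional to $\theta$ at $q_0$. It follows that the linearization is controllable and that $S_F$ vanishes to order exactly one. There are two cases.

1. For $n=2$, Proposition 3 applies. The double pendulum treated in Ref. [10] has $\theta$, $f$ and $S$ of this same form. So no other choice of the unknowns turns the positive solution found there into a formula that is local in the potential.
2. For $n\ge3$, Theorem 1 applies with $d=1$, for all masses and lengths. The data are rational in the chart $\tan(q^i/2)$. So there is a positive solution built from these coordinates by arithmetic operations and two square roots.

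Finally, if $j=1$, then $S=0$. At $q_0$, the $i$-th coefficient of $\theta$ divided by $M_iL_i$ is the height of the center of mass of $\mathsf m_i,\dots,\mathsf m_n$. This height increases strictly with $i$. So $\mathrm df$ is not proportional to $\theta$, and Proposition 2 gives a positive local formula for every $n\ge2$.
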